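# A short existence proof for learning nonlocal regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel problem of Holler and Kunisch for learning the weight in a fractional order regularization operator is considered, and a short proof of their existence theorem is given. The nonlocal energy is written as a superposition of penalties, one for each distance, all of which are weakly lower semicontinuous on $L^2$. Weak convergence in $L^2$ then suffices to pass to the limit in the lower level problem. For linear forward operators no compact embedding, density theorem, or optimality condition enters the proof. The domain need not be Lipschitz or connected, and the forward operator need not be injective on constants. The solvability criterion for the estimation of a convection term is recovered as well.

## 1 Introduction

This note is concerned with the existence of an optimal regularization operator within the family of nonlocal energies introduced by Holler and Kunisch [9]. Let $s\in(0,1)$, and let $\Omega\subset\mathbb R^N$ be a nonempty bounded open set of diameter $d$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The energies are

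$$
|u|_{\sigma,s}^2:=\iint_{\Omega\times\Omega}\frac{|u(x)-u(z)|^2}{|x-z|^{N+2s}}\,\sigma(|x-z|)\,dx\,dz. \tag{1}
$$

For fixed $0<\gamma_1\le\gamma_2$ and $0<\delta\le d$, the weight ranges over

$$
W_{ad}:=\{\sigma\in L^\infty(0,d)\mid \gamma_1\chi_{(0,\delta)}\le\sigma\le\gamma_2\ \text{a.e.}\}.
$$

The choice $\sigma\equiv1$ in (1) gives the seminorm $|u|_{H^s}$. The Hilbert space $H^s(\Omega)$ consists of all $u$ for which $\|u\|_{H^s}^2:=\|u\|^2+|u|_{H^s}^2$ is finite.

**The learning problem.** Given a forward operator $S$, a measurement $y_\delta\in L^2(\Omega)$, a ground truth $u^\dagger\in L^2(\Omega)$, and a penalty $R\colon L^\infty(0,d)\to[0,\infty)$, one seeks a solution to

$$
\min_{\sigma\in W_{ad},\,u\in H^s(\Omega)}\ \tfrac12\|u-u^\dagger\|^2+R(\sigma)
\quad\text{subject to}\quad
u\in\operatorname*{arg\,min}_{v\in H^s(\Omega)}\ \|S(v)-y_\delta\|^2+|v|_{\sigma,s}^2. \tag{BP}
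$$

The existence theorem [9, Proposition 3.4] states that (BP) is solvable if $R$ is weak\* sequentially lower semicontinuous, $S\in\mathcal L(L^2(\Omega))$ is injective on constants, and $\Omega$ is a connected Lipschitz domain. We prove it in Theorem 3.1 for every $S\in\mathcal L(L^2(\Omega))$ and every $\Omega$ as above. Its nonlinear counterpart from [9, Section 4.3] is proven in Theorem 4.2.

The difficulty is that along a minimizing sequence both $\sigma^n$ and $u^n$ converge only weakly, while (1) contains their product. The usual remedy is to improve the convergence of $u^n$ by a compact embedding. We instead integrate first over all pairs of points at a fixed distance. The weight is constant on these pairs, and the resulting integral is convex and continuous in $u\in L^2(\Omega)$. This gives a lower bound at every single distance, which is all that is needed.

Section 2 carries out this observation. The linear problem is treated in Section 3, and nonlinear problems are the subject of Section 4.

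**Related work.** The proof in [9] passes to the limit in the Euler–Lagrange equation of the lower level problem. It has three main ingredients:

- a stability lemma, based on the compact embedding $H^s\subset H^{s'}$ for $s'<s$ and on the density of smooth functions [9, Lemma 2.4];
- the transfer of weights and of their weak\* convergence from $(0,d)$ to $\Omega\times\Omega$ [9, Proposition 2.1 and Lemma 2.5];
- a coercivity estimate that is uniform in the weight, obtained by a further compactness argument [9, Proposition 3.1].

None of these is needed for Theorem 3.1.

Weak\* convergence of nonlocal coefficients is also studied in optimal design and homogenization, see [1, 2, 8]. The closest argument is that of Bellido and Evgrafov [2, Section 4]. They obtain almost everywhere convergence of the states from the fractional Rellich–Kondrachov theorem, and then apply Fatou's lemma for setwise convergent measures [13]. The use of a Fatou argument with varying weights is taken from there, and we prove the case we need. What we add is its application in the distance variable, where convexity supplies the pointwise hypothesis and the Rellich–Kondrachov theorem drops out. This uses the form $\sigma(|x-z|)$ of the admissible weights. We make no claim about the general two-point weights covered by [2] and [9, Lemma 2.4].

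Spherical averages of translation differences are a familiar tool from [4, 12]. The comparison of minimizers in (8) below is standard, and is used for finitely many penalties in [10, Lemma 3.1]. The abstract existence theorem [6, Theorem 2.3] bounds minimizing sequences through the upper level cost, as we do, but takes the stability of the lower level functionals as a hypothesis. The short existence proof in [11, Theorem 3] concerns compliance costs, which are determined by the optimal value of the lower level problem. The tracking cost in (BP) is not of this type.

## 2 Nonlocal energies

### 2.1 Preliminaries

In this section functions may be scalar or vector valued. The set $W_{ad}$ is weak\* sequentially compact, because $L^1(0,d)$ is separable and the bounds defining $W_{ad}$ pass to weak\* limits.

For $u\in L^2(\Omega)$ and $r\in(0,d)$ let

$$
\Psi_u(r):=r^{-1-2s}\int_{\mathbb S^{N-1}}\int_{\Omega\cap(\Omega-r\theta)}|u(x+r\theta)-u(x)|^2\,dx\,d\theta, \tag{2}
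$$

where $d\theta$ is the surface measure, or the counting measure if $N=1$. The inner integral does not depend on the representative of $u$. Choosing a Borel representative, we see from Tonelli's theorem that $\Psi_u$ is defined for every $r$ and is measurable. Polar coordinates $z=x+r\theta$ in (1) give

$$
|u|_{\sigma,s}^2=\int_0^d\sigma(r)\,\Psi_u(r)\,dr. \tag{3}
$$

In particular, $u\in H^s(\Omega)$ if and only if $\Psi_u\in L^1(0,d)$. From $|a-b|^2\le2|a|^2+2|b|^2$ we get

$$
\Psi_u(r)\le 4\,|\mathbb S^{N-1}|\,r^{-1-2s}\,\|u\|^2. \tag{4}
$$

Thus, for fixed $r$, the map $u\mapsto\Psi_u(r)^{1/2}$ is a continuous seminorm on $L^2(\Omega)$. Continuous seminorms are weakly lower semicontinuous, so

$$
u^n\rightharpoonup u\ \text{ in }L^2(\Omega)\quad\Longrightarrow\quad\Psi_u(r)\le\liminf_{n\to\infty}\Psi_{u^n}(r)\quad\text{for every }r\in(0,d). \tag{5}
$$

Finally, using $\sigma\ge\gamma_1$ on $(0,\delta)$ and (4) on $(\delta,d)$, we find $C=C(N,s,\delta)$ with

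$$
|u|_{H^s}^2=\int_0^d\Psi_u\,dr\le\gamma_1^{-1}|u|_{\sigma,s}^2+C\|u\|^2\qquad\text{for all }\sigma\in W_{ad}. \tag{6}
$$

### 2.2 A stability property

**Lemma 2.1** (Stability of the energies). *Let $\sigma^n,\sigma\in W_{ad}$ and $\sigma^n\rightharpoonup^*\sigma$.*

*i) For every $v\in H^s(\Omega)$ we have $|v|_{\sigma^n,s}\to|v|_{\sigma,s}$.*

*ii) If $u^n\rightharpoonup u$ in $L^2(\Omega)$ and $\sup_n|u^n|_{\sigma^n,s}<\infty$, then $u\in H^s(\Omega)$ and $|u|_{\sigma,s}^2\le\liminf_{n}|u^n|_{\sigma^n,s}^2$.*

*Proof.* Part i) follows from (3), since $\Psi_v\in L^1(0,d)$.

In ii), the integrals $\int_0^d\Psi_{u^n}\,dr$ are bounded by (6). Hence (5) and Fatou's lemma give $\Psi_u\in L^1(0,d)$, that is, $u\in H^s(\Omega)$. Let $g^n:=\min\{\Psi_{u^n},\Psi_u\}$. By (5), $g^n\to\Psi_u$ pointwise, and by dominated convergence also in $L^1(0,d)$. Therefore

$$
|u^n|_{\sigma^n,s}^2\ \ge\ \int_0^d\sigma^ng^n\,dr\ \ge\ |u|_{\sigma^n,s}^2-\gamma_2\|\Psi_u-g^n\|_{L^1(0,d)}.
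$$

By i), the right-hand side tends to $|u|_{\sigma,s}^2$. ∎

## 3 Linear case

### 3.1 Problem setting

Let $S\in\mathcal L(L^2(\Omega))$. We denote the lower level cost and the feasible set of (BP) by

$$
J_\sigma(u):=\|Su-y_\delta\|^2+|u|_{\sigma,s}^2,\qquad
\mathcal F:=\{(\sigma,u)\in W_{ad}\times H^s(\Omega)\mid u\text{ minimizes }J_\sigma\}.
$$

The mean value of $u$ over a nonempty open set $U\subset\Omega$ is written $u_U$. Expanding the squares shows that

$$
\int_U|u-u_U|^2\,dx=\frac1{2|U|}\iint_{U\times U}|u(x)-u(z)|^2\,dx\,dz. \tag{7}
$$

### 3.2 Existence of solutions

**Theorem 3.1** (Existence of solutions). *If $R$ is weak\* sequentially lower semicontinuous, then (BP) has a solution.*

*Proof.* **Step 1: $\mathcal F$ is nonempty.** Take $\sigma\equiv\gamma_2$ and a minimizing sequence $(u^n)$ for $J_\sigma$. By (7),

$$
\|u^n-u^n_\Omega\|^2\le\frac{d^{N+2s}}{2\gamma_2|\Omega|}\,J_\sigma(u^n),
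$$

so $(u^n-u^n_\Omega)$ is bounded in $L^2(\Omega)$. If $S1\ne0$, the identity $u^n_\Omega\,S1=Su^n-S(u^n-u^n_\Omega)$ shows that the means are bounded too. If $S1=0$, we subtract the means, which does not change $J_\sigma(u^n)$. In both cases a subsequence converges weakly in $L^2(\Omega)$. Its limit minimizes $J_\sigma$, by Lemma 2.1 ii) with $\sigma^n=\sigma$ and the weak lower semicontinuity of $u\mapsto\|Su-y_\delta\|^2$.

**Step 2: the infimum is attained.** Let $(\sigma^n,u^n)\in\mathcal F$ be a minimizing sequence for (BP). Since $R\ge0$, the upper level cost bounds $\|u^n\|$. Along a subsequence we thus have $u^n\rightharpoonup u$ in $L^2(\Omega)$ and $\sigma^n\rightharpoonup^*\sigma\in W_{ad}$. Moreover, $|u^n|_{\sigma^n,s}^2\le J_{\sigma^n}(0)=\|y_\delta\|^2$. Lemma 2.1 gives $u\in H^s(\Omega)$ and, for every $v\in H^s(\Omega)$,

$$
J_\sigma(u)\le\liminf_{n\to\infty}J_{\sigma^n}(u^n)\le\lim_{n\to\infty}J_{\sigma^n}(v)=J_\sigma(v). \tag{8}
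$$

Hence $(\sigma,u)\in\mathcal F$. Both terms of the upper level cost are lower semicontinuous along the subsequence, so $(\sigma,u)$ solves (BP). ∎

**Remark 3.1.** The proof applies unchanged for $-N/2\le s<0$, with a constant in (6) that also depends on $d$. The kernel is then integrable and the energy space is $L^2(\Omega)$ itself, so no compact embedding is available.

**Remark 3.2.** For finitely many training pairs, one applies Step 1 to each pair and carries out Step 2 along a common subsequence.

### 3.3 Optimality conditions

The proof of the existence theorem is now complete. For the reader's convenience we add the optimality system [9, Proposition 3.5], which follows by the usual adjoint calculation. We need the Poincaré inequality of [9, Lemma 2.3], here and again in Section 4.2. We prove it by a classical chain argument.

**Lemma 3.1** (Poincaré inequality). *Let $\Omega$ be connected. There is $C>0$ such that $\|u-u_\Omega\|_{H^s}\le C|u|_{\sigma,s}$ for all $\sigma\in W_{ad}$ and $u\in H^s(\Omega)$.*

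*Proof.* Write $\Omega$ as a union of nonempty open sets $U_1,\dots,U_k$ of diameter less than $\delta$. Below, $C$ denotes constants independent of $\sigma$ and $u$. By (7) and the bound $\sigma\ge\gamma_1$ on $(0,\delta)$,

$$
\|u-u_{U_i}\|_{L^2(U_i)}\le C|u|_{\sigma,s}\qquad(1\le i\le k).
$$

If $U_i\cap U_j\neq\emptyset$, the triangle inequality in $L^2(U_i\cap U_j)$ gives $|u_{U_i}-u_{U_j}|\le C|u|_{\sigma,s}$. Since $\Omega$ is connected, each $U_i$ is linked to $U_1$ by a chain of such overlaps. Consequently $\|u-u_\Omega\|\le\|u-u_{U_1}\|\le C|u|_{\sigma,s}$. Now apply (6) to $u-u_\Omega$. ∎

For $\omega\in L^\infty(0,d)$ define the bounded symmetric operator $\mathcal L^s(\omega)\colon H^s(\Omega)\to H^s(\Omega)'$ by

$$
[\mathcal L^s(\omega)u]v:=\iint_{\Omega\times\Omega}\frac{(u(x)-u(z))(v(x)-v(z))}{|x-z|^{N+2s}}\,\omega(|x-z|)\,dx\,dz,
$$

and put $A(\omega):=S^*S+\mathcal L^s(\omega)$.

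**Proposition 3.1** (Optimality system). *Let $\Omega$ be connected and $S1\ne0$. Then $J_\sigma$ has exactly one minimizer for each $\sigma\in W_{ad}$. If $(\sigma,u)$ solves (BP) and $R$ is Gâteaux differentiable at $\sigma$, then there is $q\in H^s(\Omega)$ with*

$$
A(\sigma)u=S^*y_\delta,\qquad A(\sigma)q=u^\dagger-u,
$$

$$
R'(\sigma)[\omega-\sigma]+[\mathcal L^s(\omega-\sigma)u]q\ge0\quad\text{for all }\omega\in W_{ad}.
$$

*Proof.* Lemma 3.1 and the estimate $|v_\Omega|\,\|S1\|\le\|Sv\|+\|S(v-v_\Omega)\|$ show that $A(\sigma)$ is coercive for each $\sigma\in W_{ad}$. By the Lax–Milgram lemma it is an isomorphism, and $A(\sigma)^{-1}S^*y_\delta$ is the only minimizer of $J_\sigma$.

Let $(\sigma,u)$ solve (BP), and set $q:=A(\sigma)^{-1}(u^\dagger-u)$. For $\omega\in W_{ad}$ and $t\in[0,1]$ let $\sigma_t:=\sigma+t(\omega-\sigma)$ and $u_t:=A(\sigma_t)^{-1}S^*y_\delta$, so that $(\sigma_t,u_t)\in\mathcal F$. Since $A(\sigma_t)$ is affine in $t$, the curve $u_t$ has a derivative $\dot u$ at $t=0$, and $A(\sigma)\dot u=-\mathcal L^s(\omega-\sigma)u$. By symmetry,

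$$
\langle u-u^\dagger,\dot u\rangle_{L^2}=-[A(\sigma)\dot u]q=[\mathcal L^s(\omega-\sigma)u]q.
$$

The asserted inequality therefore says that the upper level cost at $(\sigma_t,u_t)$ has a nonnegative right derivative at $t=0$. This holds by optimality. ∎

## 4 Nonlinear case

We now describe the forward model by a nonempty set $F_{ad}\subset L^2(\Omega)\times H^s(\Omega)^m$ of admissible pairs of states and parameters. It may encode a state equation as well as constraints on the parameter. The lower level problem reads

$$
\min_{(y,u)\in F_{ad}}J_\sigma(y,u):=\|y-y_\delta\|^2+|u|_{\sigma,s}^2. \tag{$P_\sigma$}
$$

Given $u^\dagger\in L^2(\Omega)^m$, the learning problem is to minimize $\frac12\|u-u^\dagger\|^2+R(\sigma)$ over all $(\sigma,y,u)$ such that $\sigma\in W_{ad}$ and $(y,u)$ solves $(P_\sigma)$. Throughout this section, $R$ is weak\* sequentially lower semicontinuous.

### 4.1 Existence of solutions

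The abstract result in [9, Section 4.1] assumes that solutions to the lower level problem are stable under weak\* convergence of the weights. Lemma 2.1 allows us to work instead with the customary weak closedness of the forward model, a condition in which the weights do not appear:

**(H)** If $(y^n,u^n)\in F_{ad}$ converges weakly in $L^2(\Omega)\times L^2(\Omega)^m$ and $(u^n)$ is bounded in $H^s(\Omega)^m$, then the limit belongs to $F_{ad}$.

**Theorem 4.1** (Existence of solutions). *Assume (H).*

*i) If $(P_\sigma)$ has a minimizing sequence $(y^n,u^n)$ with $\|u^n\|$ bounded, then it has a solution.*

*ii) The learning problem has a solution if and only if $(P_\sigma)$ has a solution for some $\sigma\in W_{ad}$.*

*Proof.* Consider any $\sigma^n\in W_{ad}$ and $(y^n,u^n)\in F_{ad}$ for which $\|u^n\|$ and $J_{\sigma^n}(y^n,u^n)$ are bounded. Along a subsequence, $\sigma^n\rightharpoonup^*\sigma\in W_{ad}$ and $(y^n,u^n)\rightharpoonup(y,u)$ in $L^2$. By (6), (H), and Lemma 2.1 ii),

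$$
(y,u)\in F_{ad}\qquad\text{and}\qquad J_\sigma(y,u)\le\liminf_{n\to\infty}J_{\sigma^n}(y^n,u^n). \tag{9}
$$

For a constant sequence of weights this proves i).

The condition in ii) says that the learning problem is feasible, so it is necessary. If it holds, take a minimizing sequence $(\sigma^n,y^n,u^n)$. The upper level cost bounds $\|u^n\|$. For every $(w,v)\in F_{ad}$, Lemma 2.1 i) gives, after passing to a subsequence with $\sigma^n\rightharpoonup^*\sigma$,

$$
J_{\sigma^n}(y^n,u^n)\le J_{\sigma^n}(w,v)\to J_\sigma(w,v).
$$

Thus (9) applies and shows that the limit $(y,u)$ solves $(P_\sigma)$. By lower semicontinuity of the upper level cost, $(\sigma,y,u)$ is optimal. ∎

### 4.2 Estimation of the convection term

We adopt the hypotheses of [9, Section 4.3]. The set $\Omega$ is a connected Lipschitz domain, and either $N\in\{1,2\}$, or $N=3$ and $s>1/2$. Further, $f\in L^2(\Omega)$ and $0\le c\in L^\infty(\Omega)$. The set $F_{ad}$ consists of all $(y,b)\in H_0^1(\Omega)\times H^s(\Omega)^N$ with

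$$
\int_\Omega\nabla y\cdot\nabla w+(b\cdot\nabla y+cy-f)\,w\,dx=0\qquad\text{for all }w\in H_0^1(\Omega). \tag{10}
$$

To handle the product $b\cdot\nabla y$ we use two standard embedding theorems, for exponents $p,q\in[2,\infty)$.

- The space $H^s(\Omega)$ embeds compactly into $L^2(\Omega)$, and continuously into $L^q(\Omega)$ if $1/q>1/2-s/N$ [7, Sections 6–8].
- The space $H_0^1(\Omega)$ embeds compactly into $L^p(\Omega)$ if $1/p>1/2-1/N$ [5, Chapter 9].

The assumptions on $N$ and $s$ allow us to fix a finite $q$ with $1/2-s/N<1/q<\min\{1/2,1/N\}$. We define $p$ by $1/p+1/q=1/2$. Both embeddings then apply, and by Hölder's inequality the integral in (10) is well defined and continuous in $w$. The compactness of the second embedding gives Ehrling's inequality: for every $\varepsilon>0$ there is $C_\varepsilon$ with

$$
\|y\|_{L^p}\le\varepsilon\|\nabla y\|+C_\varepsilon\|y\|\qquad\text{for all }y\in H_0^1(\Omega). \tag{11}
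$$

The seminorm does not control the mean $b_\Omega$. The next lemma shows that a large mean forces the state to be small. This effect of a large drift is well known, see [3], and the affine multiplier in the proof is the one from the elementary proof of Poincaré's inequality in $H_0^1(\Omega)$.

**Lemma 4.1** (A priori estimate). *For every $M>0$ there is $C_M$ such that, for all $\sigma\in W_{ad}$ and $(y,b)\in F_{ad}$ with $\|y\|\le M$ and $|b|_{\sigma,s}\le M$,*

$$
\|\nabla y\|\le C_M\qquad\text{and}\qquad|b_\Omega|\,\|y\|^2\le C_M.
$$

*Proof.* Write $b=a+\tilde b$ with $a:=b_\Omega$. By Lemma 3.1, applied to each component, $\|\tilde b\|_{L^q}\le K$ for some $K=K(M)>0$. For an affine function $\phi$, integration by parts gives

$$
\int_\Omega\phi\,y\;a\cdot\nabla y\,dx=-\tfrac12(a\cdot\nabla\phi)\,\|y\|^2. \tag{12}
$$

Hence the choice $w=\phi y$ in (10) yields

$$
\tfrac12(a\cdot\nabla\phi)\,\|y\|^2=\int_\Omega\nabla y\cdot\nabla(\phi y)+(\tilde b\cdot\nabla y+cy-f)\,\phi y\,dx. \tag{13}
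$$

First take $\phi=1$. Using $c\ge0$ and (11) with $\varepsilon=1/(2K)$, we obtain

$$
\|\nabla y\|^2\le K\|\nabla y\|\,\|y\|_{L^p}+M\|f\|\le\tfrac12\|\nabla y\|^2+KC_\varepsilon M\|\nabla y\|+M\|f\|.
$$

This bounds $\|\nabla y\|$, and hence also $\|y\|_{L^p}$.

If $a\ne0$, take next $\phi(x)=a\cdot x/|a|$. The left-hand side of (13) is then $\frac12|a|\,\|y\|^2$. Since $|\nabla\phi|=1$ and $|\phi|\le\sup_{x\in\Omega}|x|$, Hölder's inequality and the bounds just obtained control the right-hand side in terms of $M$. ∎

**Theorem 4.2** (Solvability criterion). *For $\sigma\in W_{ad}$, problem $(P_\sigma)$ has a solution if and only if*

$$
\|y-y_\delta\|^2+|b|_{\sigma,s}^2\le\|y_\delta\|^2\qquad\text{for some }(y,b)\in F_{ad}. \tag{14}
$$

*The learning problem has a solution if and only if (14) holds for some $\sigma\in W_{ad}$.*

*Proof.* **Step 1: (H) holds.** Let $(y^n,b^n)\rightharpoonup(y,b)$ be as in (H). By Lemma 4.1, $(y^n)$ is bounded in $H^1_0(\Omega)$, so $y^n\rightharpoonup y$ in that space. Moreover, $b\in H^s(\Omega)^N$ by Lemma 2.1, and $b^n\to b$ in $L^2(\Omega)^N$ by the compact embedding. We may therefore pass to the limit in (10) for $w\in C_c^\infty(\Omega)$. By density, $(y,b)\in F_{ad}$.

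**Step 2: (14) is necessary.** For a constant field $a\in\mathbb R^N$, identity (12) with $\phi=1$ shows that the bilinear form in (10) is coercive. The Lax–Milgram lemma provides $y_a$ with $(y_a,a)\in F_{ad}$ and $\|\nabla y_a\|^2\le\|f\|\,\|y_a\|$. By Poincaré's inequality in $H^1_0(\Omega)$, $\|y_a\|$ is bounded independently of $a$. Since $|a|_{\sigma,s}=0$, Lemma 4.1 gives $\|y_a\|\to0$ as $|a|\to\infty$. Hence $\inf_{F_{ad}}J_\sigma\le\|y_\delta\|^2$, and every solution to $(P_\sigma)$ satisfies (14).

**Step 3: (14) is sufficient.** If $\inf_{F_{ad}}J_\sigma=\|y_\delta\|^2$, the pair in (14) is a solution. Otherwise there are $0\le\rho<\|y_\delta\|$ and a minimizing sequence with $J_\sigma(y^n,b^n)\le\rho^2$. Then

$$
|b^n|_{\sigma,s}\le\rho\qquad\text{and}\qquad0<\|y_\delta\|-\rho\le\|y^n\|\le\|y_\delta\|+\rho.
$$

Lemma 4.1 bounds $b^n_\Omega$, and Lemma 3.1 bounds $\|b^n-b^n_\Omega\|$. Thus $(P_\sigma)$ has a solution by Theorem 4.1 i).

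The statement about the learning problem now follows from Theorem 4.1 ii). ∎

**Remark 4.1.** In contrast to [9, Section 4.3], the argument uses neither adjoint states nor differentiability of the parameter-to-state map. It also avoids the well-posedness theory for noncoercive equations, since (10) has to be solved only for constant $b$.
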